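# GLOBAL CONVERGENCE OF DERIVATIVE-FREE TRUST-REGION ALGORITHMS TO CRITICAL POINTS OF ARBITRARY ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract:** Conn, Scheinberg, and Vicente proved that all limit points of a class of derivative-free trust-region methods are second-order critical. We extend their theorem to every order of criticality and to every closed feasible set. The objective function is evaluated only at feasible points, the models need only approximate its values inside the trust region, and simple decrease suffices to accept a step.

The extension requires a new rule for the radius, since the classical rules can fail beyond the second order even with exact models. We also prove a worst-case complexity bound and, under the Kurdyka–Łojasiewicz property, convergence of the iterates to a single point.

**Keywords:** Trust-region methods, derivative-free optimization, high-order critical points, global convergence.

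**AMS Subject Classification:** 65K05, 90C30, 90C56.

## 1. Introduction

Derivative-free trust-region methods minimize a function $f$ by means of local models built from its values. A general convergence theory for them was given by Conn, Scheinberg, and Vicente [11]. Their main result [11, Theorem 7.2] concerns unconstrained problems with a Lipschitz continuous Hessian. It states that, with fully quadratic models, the iterates $x_k$ satisfy $\sigma(x_k)\to0$, where

$$\sigma(x)=\max\{\|\nabla f(x)\|,-\lambda_{\min}(\nabla^2f(x))\}.$$

Later work added random models [5], complexity bounds [9, 13], and convex constraints [15, 22]. General conditions on the radius update are studied in [21]. In all of these papers the order of criticality is one or two. A limit point may therefore be a degenerate saddle, such as the origin for $u^6+uv^2+v^4$.

We remove the restriction on the order. Let $\Omega\subset\mathbb R^n$ be any closed feasible set and let $q\ge1$ be any integer. Suppose that the error of the models on a trust region of radius $\Delta$ is $o(\Delta^q)$. Our main result, Theorem 5.1, shows that every limit point $x_*$ of our method satisfies

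$$f(y)\ \ge\ f(x_*)-o(\|y-x_*\|^q),\qquad y\in\Omega,\ y\to x_*. \tag{1}$$

No constraint qualification is needed, and nothing is assumed about the derivatives of the models. Suitable models can be built from feasible points for every $C^q$ function with a bounded level set. The conclusion $\sigma(x_k)\to0$ is recovered in Corollary 5.1, without Lipschitz continuity of the Hessian.

Better models alone do not give (1). We show that classical radius updates can fail at order three without constraints, at order two with one bound constraint, and at order one with a complementarity constraint. The radius may shrink so fast that no trust region ever contains the limit point. Our method therefore records where each radius has failed, and uses the largest radius that has not yet failed near the current iterate.

Returning to large radii turns out to be inexpensive. With errors $O(\Delta^{q+1})$ and sufficient decrease, $O(\epsilon^{-(q+1)})$ iterations produce a point that passes a test of order $q$ at all radii between $\epsilon$ and a fixed constant (Theorem 5.3). In the same setting, the Kurdyka–Łojasiewicz property implies convergence of the whole sequence, for every $q$ (Theorem 6.1). For subanalytic problems and large $q$, the limit is a local minimizer.

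The closest work on high-order criticality uses derivatives. Anandkumar and Ge [1] obtain third-order critical limit points for unconstrained problems. Cartis, Gould, and Toint [7, 8] analyze trust-region methods of arbitrary order, and we adapt their optimality measure. Their $O(\epsilon^{-(q+1)})$ bounds concern tests at a radius that may vanish with $\epsilon$, and such tests do not give (1) in the limit. Martínez [19] studies high-order regularization over general feasible sets. Global minimization of a regularized Taylor model does lead to (1), because the Taylor error is controlled for steps of every length. A model built from feasible points in a small ball offers no such control in general, as Section 7 illustrates.

Among derivative-free methods, the covering step of Audet, Bouchet, and Bourdin [3] yields local minimizers by eventually sampling a dense subset of a neighborhood. Our method needs only a bounded number of points to test a ball, which is why it admits a complexity bound. Distances to earlier points are used in [3, 4] to select trial points, whereas we use them to select the radius. Gebken and Ulbrich [14] use high-order derivatives to enclose a minimizer of suitable growth in a trust region. We are not aware of an earlier derivative-free trust-region method with property (1) for $q\ge3$, or on arbitrary closed sets for any $q$.

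Our results concern the number of function evaluations. The subproblems are tractable for unconstrained problems with $q\le3$, but are hard in general. We do not improve the dependence on $n$ of the known first and second-order bounds.

Sections 2 and 3 give the conditions on steps and models, and Section 4 states the algorithm. Global convergence is proved in Section 5 and convergence of the iterates in Section 6. Section 7 contains the counterexamples.

## 2. Basics of the high-order trust-region framework

We consider

$$\min_{x\in\Omega}f(x),$$

where $\Omega\subset\mathbb R^n$ is nonempty and closed, and $f:\Omega\to\mathbb R$ is continuous and bounded below by $f_{low}$. These conditions hold throughout. Let $B(x;r)$ be the closed Euclidean ball, and write

$$\Omega(x;r)=\Omega\cap B(x;r),\qquad L(x_0)=\{x\in\Omega:\ f(x)\le f(x_0)\}.$$

**Critical points of order $q$.** As in [7, 8], we measure criticality by the decrease available in a ball. For a continuous function $h$ and $x\in\Omega$, let

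$$\phi_h(x;r)=h(x)-\min_{y\in\Omega(x;r)}h(y),\qquad \phi=\phi_f .$$

**Definition 2.1.** *A point $x\in\Omega$ is critical of order $q$ if $\phi(x;r)=o(r^q)$ as $r\downarrow0$.*

This is property (1). For $\Omega=\mathbb R^n$ and $f\in C^2$, criticality of order two means $\sigma(x)=0$. For general $\Omega$ and $f\in C^1$, criticality of order one means that the tangent cone contains no descent direction.

Inclusion of balls gives the following implication for $x,y\in\Omega$:

$$f(y)\le f(x)\ \text{ and }\ \|y-x\|+r\le R\quad\Longrightarrow\quad\phi(y;r)\le\phi(x;R). \tag{2}$$

**The step.** At iteration $k$ we have an iterate $x_k$, a radius $\Delta_k$, and a continuous model $m_k$. We fix a nondecreasing forcing function $\rho:(0,\infty)\to(0,\infty)$, typically $\rho(\Delta)=\eta\Delta^{q+1}$. The step must achieve, up to $\rho(\Delta_k)$, a fraction of the optimal model decrease on a possibly smaller ball.

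**Assumption 2.1.** *There are constants $\kappa_{fod},\theta\in(0,1]$ such that, for all $k$, $x_k+s_k\in\Omega(x_k;\Delta_k)$ and*

$$m_k(x_k)-m_k(x_k+s_k)\ \ge\ \kappa_{fod}\,\phi_{m_k}(x_k;\theta\Delta_k)-\rho(\Delta_k). \tag{3}$$

Such a step always exists, and finding it requires no evaluation of $f$. For quadratic models and $\Omega=\mathbb R^n$, efficient methods are standard [10]. They cannot be expected in general, since finding fourth-order critical points is NP-hard [1], as is checking local optimality of a quadratic under bound constraints [20].

**The cubic step.** It is known that third-order criticality is tractable when $\Omega=\mathbb R^n$ [1]. In our framework it suffices to solve $O(n^3)$ subproblems in at most three variables. By equivalence of norms, there is an absolute constant $c_0\in(0,1]$ such that, for every polynomial $p$ of degree at most three in three variables, $\max_{[-1,1]^3}|p|$ is at least $c_0$ times the modulus of each coefficient.

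**Lemma 2.1.** *Let $\Omega=\mathbb R^n$, let $m$ be a polynomial of degree at most three, and let $v_1,\dots,v_n$ be an orthonormal eigenbasis of $\nabla^2m(x)$. Set $M=\binom{n+3}{3}$ and $\theta=c_0/M$. Then some $s\in B(0;\Delta)$ in the span of at most three of the $v_i$ satisfies*

$$m(x)-m(x+s)\ \ge\ \theta^2\phi_m(x;\theta\Delta).$$

*Proof:* Take $x=0$ and $m(0)=0$, and use coordinates in the eigenbasis, with eigenvalues $\lambda_i$. Let $z$ minimize $m$ on $B(0;\theta\Delta)$. We may assume that $D=-m(z)>0$. Put $P=\frac12\sum_i\max\{\lambda_i,0\}z_i^2$.

At $z$, the monomials of $m$ other than the squares with $\lambda_i\ge0$ add up to $-(D+P)$. One of them therefore has value at most $-(D+P)/M$. If it is a square $\frac12\lambda_iz_i^2$, then one of $s=\pm z_iv_i$ gives $m(s)\le-D/M\le-\theta^2D$.

Otherwise it has degree $d\in\{1,3\}$. Let $J$ be the set of indices of its variables. Put $\tau=\theta$ if $d=1$ and $\tau=1/\theta$ if $d=3$, so that $\theta\tau^d=\tau^2$. For $t\in[-1,1]^J$, the vector $s(t)=\tau\sum_{i\in J}t_iz_iv_i$ belongs to $B(0;\Delta)$.

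The even part of $t\mapsto m(s(t))$ is at most $\tau^2P$. The odd part has a coefficient of modulus at least $\tau^d(D+P)/M$, so at some $t$ it is at most $-\theta\tau^d(D+P)=-\tau^2(D+P)$. For this $t$ we obtain $m(s(t))\le-\tau^2D\le-\theta^2D$. ∎

## 3. Conditions on the models

As in [11], the models need not be accurate at every iteration. We suppose that some test, typically on the geometry of the sample set, declares certain models *certified*.

**Assumption 3.1.** *There is a nondecreasing function $\omega:(0,\infty)\to[0,\infty)$ such that every model $m$ certified on $\Omega(x;\Delta)$, with $x\in L(x_0)$ and $\Delta\le\Delta_{max}$, satisfies*

$$|f(y)-m(y)|\le\omega(\Delta),\qquad y\in\Omega(x;\Delta). \tag{4}$$

*For fixed $x$ and $\Delta$, a certified model is obtained in at most $N$ improvement steps, where $N$ is independent of $x$ and $\Delta$.*

The algorithm does not need to know $\omega$. The fully linear and fully quadratic models of [11] satisfy (4) with $\omega(\Delta)=\kappa_{ef}\Delta^2$ and $\omega(\Delta)=\kappa_{ef}\Delta^3$, respectively.

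**Polynomial models from feasible points.** Linear and quadratic interpolation at feasible points of a convex set is developed in [15, 22]. For (4), the classical argument based on Fekete points applies to any degree and any closed set.

Let $K=\Omega(x;\Delta)$. The restrictions to $K$ of the polynomials of degree at most $q$ form a space $\mathcal P$ of dimension $d\le N_q=\binom{n+q}{q}$. Given $\Lambda\ge1$, we call $\{y^1,\dots,y^d\}\subset K$ *$\Lambda$-poised* if there are $\ell_1,\dots,\ell_d\in\mathcal P$ with $\ell_i(y^j)=\delta_{ij}$ and $|\ell_i|\le\Lambda$ on $K$.

**Lemma 3.1.** *A $\Lambda$-poised set exists. For any such set, the interpolant $m=\sum_if(y^i)\ell_i$ satisfies*

$$\max_K|f-m|\le(1+\Lambda N_q)\max_K|f-p|\qquad\text{for all }p\in\mathcal P.$$

*Proof:* Take a basis $p_1,\dots,p_d$ of $\mathcal P$. By linear independence, $|\det[p_i(y^j)]|$ is not identically zero on the compact set $K^d$. Choose points that maximize it. By Cramer's rule, $\ell_i(y)$ is the determinant with $y^i$ replaced by $y$, divided by the original determinant. Hence $|\ell_i|\le1$ on $K$. The bound follows from the identity $f-m=(f-p)-\sum_i(f-p)(y^i)\ell_i$. ∎

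Suppose that $f$ is the restriction of a $C^q$ function on $\mathbb R^n$, and let

$$w_q(\Delta)=\sup\{\|\nabla^qf(y)-\nabla^qf(x)\|:\ x\in L(x_0),\ \|y-x\|\le\Delta\}.$$

Taking for $p$ the Taylor polynomial at $x$ gives (4) with

$$\omega(\Delta)=(1+\Lambda N_q)\,w_q(\Delta)\,\Delta^q/q! .$$

Thus $\omega(\Delta)=o(\Delta^q)$ if $L(x_0)$ is bounded or $\nabla^qf$ is uniformly continuous. If $\nabla^qf$ is Lipschitz continuous, we can take $\omega(\Delta)=\kappa_{ef}\Delta^{q+1}$. A certified model costs at most $N_q$ evaluations, all in $\Omega$.

**Composite models.** Let $f=h\circ F$, where $h$ is a known Lipschitz function and the components of $F$ can be evaluated and are as above. Composing $h$ with their interpolants gives (4) with an error of the same order. For $q=1$, property (1) is then Fréchet stationarity, which is stronger than the Clarke stationarity obtained for nonconvex compositions in [16].

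## 4. Derivative-free trust-region method (arbitrary order)

The radius takes the values $r_i=2^{-i}\Delta_{max}$, $i\ge0$, and we call $i$ the *level*. For each level the algorithm keeps a set $A_i$ of points at which the radius $r_i$ has failed. A point is *covered at level $i$* if it lies within distance $\theta r_i/2$ of a point of $A_i$. Success is decided by a forcing function, as in direct search and in [18].

**Algorithm 4.1 (Derivative-free trust-region method with memory).**

**Step 0 (initialization):** Choose $x_0\in\Omega$ and $\Delta_{max}>0$. Let $\rho$ and $\theta$ be as in Assumption 2.1. Set $A_i=\emptyset$ for all $i$, and $k=0$.

**Step 1 (radius selection):** Let $i_k$ be the smallest level at which $x_k$ is not covered. Set $\Delta_k=r_{i_k}$.

**Step 2 (step calculation):** Select a model $m_k$ on $\Omega(x_k;\Delta_k)$, compute a step $s_k$ as in Assumption 2.1, and evaluate $f(x_k+s_k)$.

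**Step 3 (update):** Apply the first of the following cases that holds.

- *Successful iteration:* $f(x_k)-f(x_k+s_k)\ge\rho(\Delta_k)$. Set $x_{k+1}=x_k+s_k$.
- *Model-improving iteration:* $m_k$ is not certified on $\Omega(x_k;\Delta_k)$. Set $x_{k+1}=x_k$ and obtain the next model by one or more improvement steps.
- *Unsuccessful iteration:* $m_k$ is certified. Add $x_k$ to $A_{i_k}$. Set $x_{k+1}=x_k$ or, if $f(x_k+s_k)<f(x_k)$, optionally set $x_{k+1}=x_k+s_k$.

Replace $k$ by $k+1$ and return to Step 1.

Step 1 is well defined because only finitely many sets $A_i$ are nonempty at any time. It replaces both the criticality step and the radius update of [11]. A step accepted at an unsuccessful iteration will be called a *simple-decrease step*.

A model-improving iteration changes neither the iterate, nor the radius, nor the sets $A_i$, and at most $N$ such iterations occur in a row. In the proofs we delete these iterations and renumber the others. This affects iteration counts by a factor of at most $N+1$.

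## 5. Global convergence for critical points of arbitrary order

Assumptions 2.1 and 3.1 are in force in this section and the next. We write

$$E(\Delta)=\frac{4\omega(\Delta)+2\rho(\Delta)}{\kappa_{fod}},\qquad\bar r=\frac{\theta\Delta_{max}}2 .$$

The function $E$ is nondecreasing. We first record what an unsuccessful iteration reveals about $f$.

**Lemma 5.1.** *Every $a\in A_i$ satisfies $\phi(a;\theta r_i)\le E(r_i)$.*

*Proof:* We have $a=x_k$ for an unsuccessful iteration with $\Delta_k=r_i$. By (4), $\phi_{m_k}(a;\theta r_i)\ge\phi(a;\theta r_i)-2\omega(r_i)$. Using (4) again, and then (3),

$$
\begin{aligned}
\rho(r_i)>f(a)-f(a+s_k)&\ge m_k(a)-m_k(a+s_k)-2\omega(r_i)\\
&\ge\kappa_{fod}\,\phi(a;\theta r_i)-\rho(r_i)-4\omega(r_i).\qquad∎
\end{aligned}
$$

Step 1 keeps this information valid at the current iterate, for all larger radii at once.

**Lemma 5.2.** *For all $k$ and all $i<i_k$, we have $\phi(x_k;\theta r_i/2)\le E(r_i)$.*

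*Proof:* There is an earlier iterate $a\in A_i$ with $\|x_k-a\|\le\theta r_i/2$. Since $f(x_k)\le f(a)$, the result follows from (2) and Lemma 5.1. ∎

Next we show that the radius cannot return to large values indefinitely within a bounded region.

**Lemma 5.3.** *We have $i_k\to\infty$ along any infinite sequence of successful iterations, and along any subsequence on which the iterates are bounded.*

*Proof:* Fix a level $i$. There are at most $(f(x_0)-f_{low})/\rho(r_i)$ successful iterations at this level. Each unsuccessful one adds to $A_i$ a point at distance greater than $\theta r_i/2$ from all points already there. A bounded set contains only finitely many such points. ∎

These lemmas give the main result. It places no restriction on simple-decrease steps.

**Theorem 5.1.** *Let Assumptions 2.1 and 3.1 hold. Every limit point $x_*$ of the iterates of Algorithm 4.1 satisfies*

$$\phi(x_*;r)\le E(4r/\theta),\qquad0<r<\bar r. \tag{5}$$

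*In particular, if $\omega(\Delta)$ and $\rho(\Delta)$ are $o(\Delta^q)$, every limit point is critical of order $q$.*

*Proof:* Given $r$, choose $i\ge0$ such that

$$\theta r_i/4\le r<\theta r_i/2. \tag{6}$$

By Lemma 5.3, applied to a subsequence converging to $x_*$, there is a $k$ with $i_k>i$ and $\|x_*-x_k\|+r\le\theta r_i/2$. Since $\Omega$ is closed, $f$ is continuous, and the values $f(x_j)$ are nonincreasing, we have $x_*\in\Omega$ and $f(x_*)\le f(x_k)$. Hence (2), Lemma 5.2, and (6) give

$$\phi(x_*;r)\le\phi(x_k;\theta r_i/2)\le E(r_i)\le E(4r/\theta).\qquad∎$$

The theorem in [11] also applies to sequences without limit points. To cover them we ask that the simple-decrease steps tend to zero. This can always be enforced, since accepting them is optional.

**Theorem 5.2.** *Let Assumptions 2.1 and 3.1 hold. Suppose that the iterates are bounded, or that the simple-decrease steps are finite in number or tend to zero. Then*

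$$\limsup_{k\to\infty}\phi(x_k;r)\le E(4r/\theta),\qquad0<r<\bar r.$$

*Proof:* Choose $i$ as in (6). If the iterates are bounded, then $i_k>i$ for large $k$, and Lemma 5.2 applies.

In the other case, Lemma 5.3 and the hypothesis give $\|x_{k+1}-x_k\|\to0$. Consider the $i+2$ iterations $k-i-1,\dots,k$. For large $k$, their iterates are within distance $\theta r_i/2-r$ of each other, and none of them is a successful iteration of level at most $i$.

If one of these iterations has level $l\le i$, it is unsuccessful and its iterate enters $A_l$. The later iterates of the group are then covered at level $l$. Thus each of the levels $0,\dots,i$ occurs at most once, and some iteration $j$ of the group has $i_j>i$. By (2) and Lemma 5.2,

$$\phi(x_k;r)\le\phi(x_j;\theta r_i/2)\le E(r_i)\le E(4r/\theta).\qquad∎$$

**Corollary 5.1.** *In Theorem 5.2, let $\Omega=\mathbb R^n$ and $f\in C^2$. Suppose that $w_2(r)\to0$ as $r\downarrow0$, that $\|\nabla^2f(x_k)\|\le M$ for all $k$, and that $\omega(\Delta)$ and $\rho(\Delta)$ are $o(\Delta^2)$. Then $\sigma(x_k)\to0$.*

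*Proof:* Consider steps of length $r$ along the negative gradient and along a suitably signed eigenvector for the smallest eigenvalue. Taylor's theorem gives

$$\|\nabla f(x_k)\|\le\frac{\phi(x_k;r)}r+\frac{(M+w_2(r))r}2,\qquad-\lambda_{\min}(\nabla^2f(x_k))\le\frac{2\phi(x_k;r)}{r^2}+w_2(r).$$

Let $k\to\infty$ and then $r\downarrow0$. ∎

The order need not be chosen in advance. It is enough to let the degree of the models grow, however slowly.

**Corollary 5.2.** *Let $f$ be the restriction of a $C^\infty$ function on $\mathbb R^n$, and let $L(x_0)$ be bounded. Take $\rho(\Delta)=e^{-1/\Delta}$. At level $i$, use interpolants of degree $q_i$ on $\Lambda$-poised sets, where $q_i\to\infty$ and $q_i\le i+1$. Then every limit point is critical of every order.*

*Proof:* Let $\epsilon_i$ be the supremum of the errors of these models at level $i$, over all centers in $L(x_0)$. It is finite by Lemma 3.1. Fix $q$. For large $i$ we may use the Taylor polynomial of degree $q$ in that lemma. Since $N_{q_i}\le(i+2)^n$, there is a constant $C_q$ such that

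$$\epsilon_i\le\big(1+\Lambda(i+2)^n\big)C_q\,r_i^{q+1}=o(r_i^q).$$

Hence Assumption 3.1 holds, at the radii used by the algorithm, with $\omega(\Delta)=\sup\{\epsilon_i:r_i\le\Delta\}$. Both $\omega$ and $\rho$ are $o(\Delta^q)$ for every $q$, and Theorem 5.1 applies. ∎

We now count iterations in the case

$$\omega(\Delta)=\kappa_{ef}\Delta^{q+1},\qquad\rho(\Delta)=\eta\Delta^{q+1},\quad\eta>0. \tag{7}$$

Here $E(\Delta)=\kappa\Delta^{q+1}$, with $\kappa=(4\kappa_{ef}+2\eta)/\kappa_{fod}$. A single step may uncover many levels, but this does not even cost a logarithmic factor.

**Theorem 5.3.** *Let Assumptions 2.1 and 3.1 hold with (7), and suppose that no simple-decrease step is taken. Let $0<\epsilon\le\bar r$ and $I=\lceil\log_2(\Delta_{max}/\epsilon)\rceil$. Then $\Delta_k\le\epsilon$ for some*

$$k\ \le\ (N+1)\left(I+\frac{4(f(x_0)-f_{low})}{\theta\eta\,\epsilon^{q+1}}\right).$$

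*Whenever $\Delta_k\le\epsilon$,*

$$\phi(x_k;r)\le\kappa(4r/\theta)^{q+1}\qquad\text{for all }r\in[\epsilon,\bar r]. \tag{8}$$

*Proof:* For (8), choose $i\ge0$ with $\theta r_i/4<r\le\theta r_i/2$. Then $r_i>\epsilon\ge\Delta_k$, so $i<i_k$ and Lemma 5.2 applies.

Now consider any initial sequence of iterations whose levels are all below $I$. Let $S_i$ and $U_i$ count its successful and unsuccessful iterations at level $i$. Between two consecutive unsuccessful iterations at level $i$, the iterate moves by more than $\theta r_i/2$. The numbers $\min\{1,2\Delta_k/(\theta r_i)\}$, taken over the successful iterations in between, therefore add up to at least one. Thus

$$U_i\le1+\sum_{j<I}S_j\min\{1,2^{i-j+1}/\theta\}.$$

For fixed $j$, the minima with $i<j$ add up to at most $2/\theta$, and those with $j\le i<I$ to at most $I-j$. Consequently,

$$\sum_{i<I}(S_i+U_i)\le I+\sum_{j<I}S_j\,(1+2/\theta+I-j).$$

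Put $t=I-1-j\ge0$. Since $r_j=2^tr_{I-1}>2^t\epsilon$,

$$1+\frac2\theta+I-j=2+\frac2\theta+t\le\frac4\theta\,2^t\le\frac4\theta\Big(\frac{r_j}\epsilon\Big)^{q+1}.$$

Finally, $\eta\sum_jS_jr_j^{q+1}\le f(x_0)-f_{low}$. Restoring the model-improving iterations gives the stated bound. ∎

With the models of Section 3 rebuilt at every iteration, $N=0$ and each iteration costs at most $N_q+1$ evaluations. The test $\Delta_k\le\epsilon$ can serve as a stopping criterion.

**Remark 5.1.** *Suppose that no simple-decrease step is taken. Then it suffices to store the most recent point of each $A_i$. Older points were used only for the second assertion of Lemma 5.3. The second argument in the proof of Theorem 5.2 does not need that assertion, and it gives $\phi(x_j;\theta r_i/2)\le E(r_i)$ at iterates arbitrarily close to any limit point. Hence (5) still follows from (2).*

## 6. Convergence of the iterates and local minimizers

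A vector $\xi$ is a *Fréchet subgradient* of $f$ at $y\in\Omega$ if $f(z)\ge f(y)+\xi^\top(z-y)-o(\|z-y\|)$ as $z\to y$ in $\Omega$.

**Definition 6.1.** *The function $f$ has the Kurdyka–Łojasiewicz (KL) property at $x_*\in\Omega$ if there are $\delta>0$ and a continuous concave function $\psi$ on $[0,\delta)$, with $\psi(0)=0$ and a positive continuous derivative on $(0,\delta)$, such that*

$$\psi'(f(y)-f(x_*))\,\|\xi\|\ge1$$

*whenever $y\in\Omega(x_*;\delta)$, $0<f(y)-f(x_*)<\delta$, and $\xi$ is a Fréchet subgradient at $y$.*

This property holds at every point if $f$, extended by $+\infty$ outside $\Omega$, is definable in an o-minimal structure [6]. By restriction to balls, it also holds if the graph of $f$ is subanalytic. An example is an analytic function on a set defined by finitely many analytic equations and nonstrict inequalities.

The usual proof of finite length [2] requires a bound on a subgradient at the iterates in terms of the step length. Algorithm 4.1 does not enforce such a bound. We use Lemma 5.2 to find a suitable subgradient at a nearby point, and then conclude as in [2].

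**Theorem 6.1.** *Let Assumptions 2.1 and 3.1 hold with (7), for any $q\ge1$. Suppose that the simple-decrease steps have finite total length. If $f$ has the KL property at a limit point $x_*$, then $\sum_k\|x_{k+1}-x_k\|<\infty$ and $x_k\to x_*$. The limit is critical of order $q$.*

*Proof:* Put $e_k=f(x_k)-f(x_*)$ and $d_k=e_k-e_{k+1}$. Then $e_k\downarrow0$. Consider a successful iteration with $\|x_k-x_*\|\le\delta/2$. If $k$ is large, then $e_k<\delta$ and, by Lemma 5.3, $i_k\ge1$ and $\Delta_k\le\delta/2$. Moreover, $e_k\ge d_k\ge\eta\Delta_k^{q+1}>0$.

Set $r=\theta\Delta_k$. Lemma 5.2 with $i=i_k-1$ gives

$$\phi(x_k;r)\le\kappa(2\Delta_k)^{q+1}\le c\,d_k,\qquad c=2^{q+1}\kappa/\eta. \tag{9}$$

Suppose first that $\phi(x_k;r)\ge e_k/2$, so that $e_k\le2cd_k$. With $a=1/(q+1)$, concavity of $t^a$ yields

$$\Delta_k\le\eta^{-a}e_k^a\le2c\,\eta^{-a}e_k^{a-1}d_k\le\frac{2c}{a\eta^a}\,(e_k^a-e_{k+1}^a).$$

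Suppose instead that $\phi(x_k;r)<e_k/2$. Let $y$ minimize

$$z\mapsto f(z)+2cd_k\|z-x_k\|^2/r^2$$

over $\Omega(x_k;r)$. Comparison with $z=x_k$ and (9) give

$$2cd_k\|y-x_k\|^2/r^2\le f(x_k)-f(y)\le cd_k.$$

Hence $\|y-x_k\|<r$, and $\xi=-4cd_k(y-x_k)/r^2$ is a Fréchet subgradient at $y$ with $\|\xi\|\le4cd_k/r$. We also have $y\in\Omega(x_*;\delta)$ and $e_k/2<f(y)-f(x_*)\le e_k$. The KL property and the concavity of $\psi$ imply

$$\Delta_k\le\frac{4c}\theta\,\psi'(e_k/2)\,d_k\le\frac{8c}\theta\big(\psi(e_k/2)-\psi(e_{k+1}/2)\big).$$

In both cases,

$$\|x_{k+1}-x_k\|\le\Psi(e_k)-\Psi(e_{k+1}),\qquad\Psi(t)=\frac{2c}{a\eta^a}\,t^a+\frac{8c}\theta\,\psi(t/2). \tag{10}$$

Let $T_k$ be the total length of the simple-decrease steps from iteration $k$ on. Choose a large $k_0$ with

$$\|x_{k_0}-x_*\|+\Psi(e_{k_0})+T_{k_0}\le\delta/2.$$

Since $\Psi(e_k)$ is nonincreasing, induction using (10) shows that all later iterates stay in $B(x_*;\delta/2)$, and that their path has length at most $\Psi(e_{k_0})+T_{k_0}$. The sequence therefore converges, necessarily to $x_*$. Criticality follows from Theorem 5.1. ∎

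To pass from critical points to minimizers we use two facts from [12]. First, bounded subanalytic sets are globally subanalytic, and this class is preserved by Boolean operations, products, and projections. Second, if $g(x,r)$ is a globally subanalytic function, there is a finite set $P\subset\mathbb R$ with the following property [12, 4.13]. For each $x$, either $g(x,r)=0$ for all small $r>0$, or $g(x,r)/r^p$ has a finite nonzero limit as $r\downarrow0$ for some $p\in P$.

**Corollary 6.1.** *Let the graph of $f$ be subanalytic and let $L(x_0)$ be bounded. There is an integer $q_0$, depending only on $f$, $\Omega$, and $x_0$, such that every limit point is a local minimizer whenever $\omega(\Delta)$ and $\rho(\Delta)$ are $o(\Delta^{q_0})$. If (7) holds with $q\ge q_0$ and the simple-decrease steps have finite total length, the iterates converge to a local minimizer.*

*Proof:* The graph of $f$ over the intersection of $\Omega$ with a closed ball is compact and subanalytic. By the first fact, $\phi$ is globally subanalytic on $L(x_0)\times(0,1]$. Let $P$ be given by the second fact, and let $q_0\ge1$ be an integer upper bound for $P$. If $x\in L(x_0)$ and $\phi(x;r)=o(r^{q_0})$, then $\phi(x;r)$ must vanish for small $r$, so $x$ is a local minimizer. Now apply Theorems 5.1 and 6.1. ∎

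In particular, when $f$ is analytic and $\Omega$ is subanalytic, all limit points of the method in Corollary 5.2 are local minimizers, and no knowledge of $q_0$ is required.

## 7. Failure of the classical radius updates

We call a trust-region method *classical* if it has the following properties, for some $\gamma_{inc}\ge1$:

- A trial point that does not decrease $f$ is rejected.
- After a rejection, $x_{k+1}=x_k$ and $\Delta_{k+1}\le\Delta_k$.
- After an acceptance, $x_{k+1}=x_k+s_k$ and $\Delta_{k+1}\le\gamma_{inc}\Delta_k$.

This allows any ratio test and any criticality step that only reduces the radius. It includes the update required in [11, Theorem 7.2].

Fix $q\ge1$, put $D=2q+2$, and consider $f(u,v)=u^D+h(u,v)$ in the following three cases. All three problems have bounded level sets.

| Case | $\Omega$ | $h(u,v)$ | Order $p$ |
|---|---|---|---|
| (a) | $\mathbb R^2$ | $uv^2+v^4$ | 3 |
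| (b) | $\{v\ge0\}$ | $uv+v^2$ | 2 |
| (c) | $\{u\ge0,\ v\ge0,\ uv=0\}$ | $v^2-v$ | 1 |

They exploit the known fact that approximate criticality need not pass to the limit. See [1] for order three and [17] for order one on nonsmooth sets.

**Proposition 7.1.** *Let $x_0=(u_0,0)$ with $u_0\ge2\Delta_0>0$. In each case there are models satisfying (4) with $\omega(\Delta)=\kappa_{ef}\Delta^{q+1}$ for which no classical method that solves its subproblems exactly has a limit point that is critical of order $p$.*

*The same holds with the exact models $m_k=f$ if acceptance requires a decrease of at least $\eta\Delta_k^{q+1}$ and $u_0$ is small enough.*

*Proof:* Put $b=2\gamma_{inc}+1$. We show by induction that

$$x_k=(u_k,0),\qquad0<u_k\le u_0,\qquad\Delta_k\le u_k/2. \tag{11}$$

Under (11), we have $u>0$ throughout $\Omega(x_k;\Delta_k)$. On this set $h\ge0$, with equality exactly when $v=0$. A rejection always preserves (11).

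If $\Delta_k\le u_k/b$, take $m_k=f$. The trial point is $(u_k-\Delta_k,0)$. If it is accepted, then $\Delta_{k+1}\le\gamma_{inc}\Delta_k\le(u_k-\Delta_k)/2$, and (11) is preserved.

If $\Delta_k>u_k/b$, take $m_k=-u^D+h$. On the trust region its error satisfies

$$2u^D\le2(b+1)^D\Delta_k^D\le2(b+1)^D(u_0/2)^{q+1}\Delta_k^{q+1},$$

as required. The trial point is $(u_k+\Delta_k,0)$, which increases $f$ and is rejected. If we use $m_k=f$ here instead, the decrease is at most $u_k^D<b^D(u_0/2)^{q+1}\Delta_k^{q+1}$. For small $u_0$ this is less than $\eta\Delta_k^{q+1}$, and the step is again rejected.

Thus all limit points lie in $[0,u_0]\times\{0\}$. A point $(u,0)$ with $u>0$ is not critical of order one. The origin is not critical of order $p$, because in the three cases we have, respectively,

$$f(-t,t)=-t^3+O(t^4),\qquad f(-2t,t)=-t^2+O(t^4),\qquad f(0,t)=-t+t^2$$

as $t\downarrow0$. ∎

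Order two in [11] and order one for convex constraints in [15] are therefore the highest orders that classical updates can guarantee under a model condition such as (4).

Case (c) also shows why the model cannot simply be extrapolated beyond the trust region. Under (11), every feasible sample point lies on the $u$-axis, and the sampled values say nothing about the slope of $f$ along the $v$-axis. Algorithm 4.1 returns to a larger radius as the iterates approach the origin. By Theorems 5.1 and 6.1, with (7), $q\ge p$, and no simple-decrease steps, it converges to a critical point of order $p$ in all three cases.
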